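# Rare Pathways Delay and Trap the EM Algorithm in Interval-Censored Multistate Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The expectation–maximization (EM) algorithm has been recommended for panel-observed multistate models in which one clinical pathway is rare. We determine its behavior as the entry intensity $\epsilon$ of that pathway tends to zero. The local convergence rate stays bounded away from one, but this is misleading. From a fixed starting value, EM first turns the rare state into a nearly instantaneous transit state. If the pathway can be used only once, EM recovers after $\{C+o(1)\}\{\epsilon\log(1/\epsilon)\}^{-1/3}$ iterations, with an explicit constant $C$ that does not depend on the start. The fitted exit intensity overshoots by a factor of the same order. If the pathway can be re-entered and an explicit design constant is positive, EM never recovers. It overestimates both intensities of the pathway by factors of order $\epsilon^{-1/3}$, even with a correct model and unlimited data. Both conclusions cover starting intensities arbitrarily close to the limiting truth. With an upper bound on the exit intensity, EM reaches the correct scale in $O(\log(1/\epsilon))$ iterations.

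## 1 Introduction

Continuous-time Markov models are routinely fitted to disease states recorded at intermittent visits (Kalbfleisch and Lawless, 1985). The EM algorithm handles the unobserved motion between visits by imputing transition counts and occupancy times (Bladt and Sørensen, 2005). Zhu (2026) implements it by uniformization and uses the fit to reconstruct latent clinical pathways. In a simulation where one of two competing pathways had probability about 5%, EM averaged 16 iterations, while direct optimization averaged 325 likelihood evaluations. Zhu concludes that EM is especially useful when a pathway is rare. We ask whether EM remains fast and reliable as the pathway becomes rarer.

Existing theory does not answer this question. Bladt and Sørensen (2005) and dos Reis and Smith (2018) show that the iterates approach a stationary point unless they reach the boundary of an imposed parameter set, but give no iteration count. For Gaussian mixtures, Naim and Gildea (2012) observe numerically that small components slow EM, and attribute this to local ill-conditioning. Dwivedi et al. (2020) obtain polynomial iteration counts when the Fisher information is singular, and Jin et al. (2016) construct bad local maxima from widely separated clusters. In our setting the observed information remains a fixed fraction of the complete information, and the difficulty arises from interval censoring itself.

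Suppose the current fit sends too many subjects through the rare state. Few are seen there, so the E-step concludes that they left before the next visit. The M-step then shortens the mean sojourn, which makes the surplus still harder to detect. Only subjects seen in the rare state at two consecutive visits oppose this feedback. If re-entry is impossible, they must have stayed, and their occupancy eventually reverses the drift. If re-entry is possible, the E-step can explain them by a departure and a return.

We establish three results about this mechanism. First, it is invisible in the local convergence rate. Second, without re-entry it produces an excursion whose length and height we compute to first order. Third, with re-entry it can make the EM estimate inconsistent, and we locate the wrong answer to first order. The proofs use the ascent argument of Wu (1983) and the comparison of sample and population iterations emphasized by Balakrishnan et al. (2017).

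Section 2 describes the model and Section 3 the iteration. Section 4 states the results, Section 5 applies them to Zhu's networks, and Section 6 discusses their scope. All proofs are in the Supplementary Material.

## 2 Model Setup

### 2.1 A host model with one rare pathway

The *host* is a Markov model on a finite state space $\mathcal S_0$. Its allowed intensities are log-linear in a covariate vector $x$, with transition-specific coefficients collected in $\theta$. Fix distinct host states $r,s$ such that $s$ is reachable from $r$. Add a state $h$ with two transitions,

$$q_{rh}=\alpha,\qquad q_{hs}=1/y .$$

Thus $y$ is the mean sojourn in $h$. The true parameter is $(\theta,\alpha,y)=(\theta^*,\epsilon,y^*)$, where only $\epsilon$ varies. The pathway $r\to h\to s$ is *one-way* if $r$ is not reachable from $s$, and *recurrent* otherwise.

Write $P_{ab}(t)$ for the transition probabilities of the full model. Write $p_{ab}(t)$ for those of the host alone at $\theta^*$. Covariates are suppressed.

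### 2.2 Panel observation structure

Each observation interval gives a record $(a,b,t,x)$ consisting of its endpoints, length and covariates. Let $d\in\{0,1,2\}$ be the number of endpoints equal to $h$. A record is *rare* if $d>0$ and is a *host record* otherwise. Put $\bar a=s$ if $a=h$ and $\bar a=a$ otherwise. Put $\bar b=r$ if $b=h$ and $\bar b=b$ otherwise.

We use three measures on records.

- $\mathbb P_n g$ is the sum of $g$ over the records of $n$ subjects, divided by $n$. The case $n=\infty$ means its expectation.
- $\mathbb P_0 g$ is this expectation when $\epsilon=0$.
- $\mathbb P_1 g=\lim_{\epsilon\to0}\epsilon^{-1}\mathbb P_\infty\{g\,\mathbf 1(d>0)\}$.

The last limit exists for bounded $g$ because the probabilities of rare records are smooth in $\epsilon$ and vanish at zero.

## 3 EM Algorithm for a Rare Pathway

### 3.1 E-step and M-step

The E-step computes conditional expected transition counts and occupancy times. We take it to be exact, and denote the $\mathbb P_n$-totals by $\widehat N$ and $\widehat T$. The M-step updates $\theta$ by Poisson regression and sets

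$$\alpha^+=\widehat N_{rh}/\widehat T_r,\qquad y^+=\widehat T_h/\widehat N_{hs}.\tag{1}$$

The iterates are $(\theta_k,\alpha_k,y_k)$. The starting value has $\alpha_0,y_0>0$ and does not depend on $n$ or $\epsilon$.

The *null iteration* is the same algorithm with $\mathbb P_0$ in place of $\mathbb P_n$. Let $\mathcal B$ be the set of starting values from which it satisfies $(\theta_k,\alpha_k)\to(\theta^*,0)$. These are the starts from which EM would succeed if the pathway were absent.

### 3.2 Model constants

Define

$$T=\mathbb P_0\int_0^t p_{ar}(\tau)\,d\tau,\qquad m=\mathbb P_0\,p_{ar}(t),\qquad m'=\mathbb P_0\,p'_{ar}(t),$$

$$\nu=\mathbb P_1\mathbf 1(b=h),\qquad B=\mathbb P_1\{t\,\mathbf 1(a=b=h)\}.$$

Here $T$ is the mean time spent in $r$, and $m$ is the mean number of follow-up visits in $r$.

Setting $y=0$ replaces the pathway by a direct transition $r\to s$ of intensity $\alpha$. We call this the *shortcut model*. Write its Fisher information per subject at $(\theta,\alpha)=(\theta^*,0)$, and the efficient information for $\alpha$, as

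$$\begin{pmatrix}I&w\\ w^\top&I_\alpha\end{pmatrix},\qquad J=I_\alpha-w^\top I^{-1}w.\tag{2}$$

For a recurrent pathway, also define

$$\Gamma=\frac1\nu\,\mathbb P_1\left\{d\,\frac{p'_{\bar a\bar b}(t)}{p_{\bar a\bar b}(t)}\right\}-\frac{m'}m .\tag{3}$$

## 4 Theoretical Properties

### 4.1 Regularity conditions

The following conditions are in force throughout.

**(A1)** Subjects are independent and identically distributed. The joint law of the covariates, visit schedule and initial state in $\mathcal S_0$ does not depend on $\epsilon$. Given these, the path follows the model. Covariates and numbers of visits are bounded, and all gaps lie in $[t_-,t_+]\subset(0,\infty)$.

**(A2)** With positive probability, a subject has at least two intervals and starts in a state from which $r$ is reachable (possibly $r$ itself).

**(A3)** The matrix in (2) is positive definite.

**(A4)** $\epsilon\to0$ and $n\epsilon\to\infty$. The value $n=\infty$ is allowed.

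These conditions make $T,m,\nu,B$ and $J$ positive. Section 5 verifies (A3) in examples.

### 4.2 Local theory

**Theorem 1 (Uniform local rate).** There is $\rho_0<1$ such that, for all small $\epsilon$, the Jacobian of the population EM map at the true parameter has spectral radius at most $\rho_0$.

**Proposition 1 (Starting values).** For every $\bar y$, the set $\mathcal B$ contains all starts with $y_0\le\bar y$ and $(\theta_0,\alpha_0)$ sufficiently close to $(\theta^*,0)$.

In particular, the next two theorems apply when $\theta_0=\theta^*$, $y_0=y^*$ and $\alpha_0$ is any sufficiently small positive constant.

### 4.3 Global theory

Let $K_A=\min\{k:\alpha_k\le A\epsilon\}$, the first iteration at which the entry intensity has the correct order. Put

$$\Lambda_\epsilon=\left\{\frac{3m^2}{JB\,\epsilon\log(1/\epsilon)}\right\}^{1/3},\qquad 
C_*=\frac13\Big(\frac32\Big)^{1/3}\mathrm{Beta}\Big(\frac13,\frac16\Big)\approx3.21 .$$

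**Theorem 2 (Cube-root excursion).** Suppose the pathway is one-way. There is $A_0$ such that, for every $A\ge A_0$ and every start in $\mathcal B$,

$$\frac{K_A}{\Lambda_\epsilon}\overset{p}{\longrightarrow}C_*\frac Tm,
\qquad
\frac1{\Lambda_\epsilon}\max_{k\le K_A}\frac1{y_k}\overset{p}{\longrightarrow}3^{-1/6}.$$

**Theorem 3 (Permanent trapping).** Suppose the pathway is recurrent, $\Gamma>0$ and $n\epsilon^{4/3}\to\infty$. Put

$$y^\dagger=\left(\frac{J\nu\,\epsilon}{m^2\Gamma}\right)^{1/3},\qquad 
\alpha^\dagger=\left(\frac{\Gamma\nu^2\epsilon^2}{mJ}\right)^{1/3}.$$

For every start in $\mathcal B$,

$$\limsup_{k\to\infty}\left\{\|\theta_k-\theta^*\|+\Big|\frac{\alpha_k}{\alpha^\dagger}-1\Big|+\Big|\frac{y_k}{y^\dagger}-1\Big|\right\}\overset{p}{\longrightarrow}0 .$$

For an interval with both endpoints in $h$, the true posterior probability of having stayed in $h$ tends to one. The limit superior in $k$ of its fitted value tends to zero in probability.

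### 4.4 Computational complexity

A uniformization rate must be at least $1/y_k$. Under Theorem 2, no fixed rate therefore dominates all the iterates, even though the starting and true intensities are bounded. This suggests a remedy. Fix $y_-\in(0,y^*)$ and replace $y^+$ in (1) by $\max(y_-,y^+)$. This is the exact M-step under the constraint $q_{hs}\le1/y_-$.

**Theorem 4 (Bounded exit intensity).** Let the pathway be of either type. For every $\bar y$ there are constants $A,C$ with the following property. If $y_0\in[y_-,\bar y]$ and $(\theta_0,\alpha_0)$ is sufficiently close to $(\theta^*,0)$, then the constrained algorithm satisfies $K_A\le C\log(1/\epsilon)$ with probability tending to one.

A constraint that is inactive at both the start and the truth can thus reduce a polynomial or infinite iteration count to a logarithmic one.

## 5 Application to Competing-Pathway Networks

Scenario C of Zhu (2026) has pathways $1\to2\to4$ and $1\to3\to4$. Scenario D adds $2\to1$. Take $(r,h,s)=(1,3,4)$, so that the pathway is one-way in both. Suppose all subjects start in state 1 and have at least two intervals, and that $E(xx^\top)$ is nonsingular.

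Condition (A3) then holds. Every host state can begin the second interval, so a direction of zero information leaves the entire matrix $e^{tQ}$ unchanged to first order. The derivative of the exponential is invertible unless two eigenvalues of $tQ$ differ by a nonzero multiple of $2\pi i$, and both hosts have real spectra. The direction therefore leaves $Q$ unchanged to first order. Since $1\to4$ is not a host transition, the direction is zero.

In the simplest case, the result holds for every start and counts the iterations needed for full accuracy.

**Corollary 1 (Every starting value).** Consider the Scenario C network with equal gaps and no covariates. Let $\mathcal U$ be a bounded neighborhood of $(\theta^*,1,y^*)$, and let $K_{\mathcal U}$ be the first $k$ with $(\theta_k,\alpha_k/\epsilon,y_k)\in\mathcal U$. For every starting value,

$$K_{\mathcal U}/\Lambda_\epsilon\overset{p}{\longrightarrow}C_*T/m .$$

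For the algorithm and starts of Theorem 4, $K_{\mathcal U}=O_p\{\log(1/\epsilon)\}$.

**Corollary 2 (One return transition).** Add $4\to1$ to the Scenario C network, and multiply all gaps by a sufficiently small fixed $\mu>0$. Then (A3) holds and $\Gamma>0$, so Theorem 3 applies whenever $n\epsilon^{4/3}\to\infty$.

## 6 Discussion

Theorem 1 supports the recommendation of EM for rare pathways, but only locally on the log-intensity scale. Theorems 2 and 3 show that closeness on the intensity scale is not enough. In the recurrent case the host coefficients are still estimated consistently, so the failure may go unnoticed until pathways are reconstructed. The bounds on intensities assumed in theoretical work should therefore be enforced in the M-step.

Our results are asymptotic and do not conflict with Zhu's experiment at 5%. They concern one rare state whose two intensities have no covariates. They do not cover data-dependent starts with $\alpha_0$ already of order $\epsilon$. The recurrent case with $\Gamma\le0$ remains open.

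## Supplementary Material

Section S1 expands one EM step, and Section S2 studies the null iteration. Sections S3 and S4 prove Theorems 2 and 3. Section S5 proves Theorems 1 and 4, and Section S6 proves the corollaries.

Let $I_c$ be the complete-data information of the host at $\theta^*$, and use the norm $\|\xi\|=(\xi^\top I_c\xi)^{1/2}$. Put

$$\xi=\theta-\theta^*,\qquad\delta=\|\xi\|+\alpha,\qquad c=m/T,\qquad c'=m'/T,\qquad\kappa=J/T .$$

The symbol $\Delta$ denotes the change in one iteration. Unless stated otherwise, the positive constants $C,c_1$ and those in $O(\cdot)$ depend only on the model, the design and a bound $\bar y\ge t_++1$ on $y$.

### S1 One-Step Expansion

#### S1.1 Decomposition by passages through the rare state

Let $\widetilde Q$ be the host generator with $\alpha$ subtracted from its $(r,r)$ entry, and let $E_{rs}$ be the matrix unit. For a given record, define $F_l$ by

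$$\sum_{l\ge0}\beta^lF_l(\tau)=\big[\exp\{\tau(\widetilde Q+\beta E_{rs})\}\big]_{\bar a\bar b}\quad(\tau\ge0),\qquad F_l(\tau)=0\quad(\tau<0).$$

Let $G_j$ be a sum of $j$ independent standard exponentials, with $G_0=0$, and put $W_{l,j}=E\,F_l(t-yG_{l+j})$. Classify paths by the number $l$ of sojourns in $h$ that begin and end inside the interval. Integrating out all sojourns in $h$ gives

$$P_{ab}(t)=\mathbf 1(a=b=h)e^{-t/y}+(\alpha y)^{\mathbf 1(b=h)}\sum_{l\ge0}\alpha^lW_{l,d}.\tag{S1}$$

Paths in the $l$th term have $l+\mathbf 1(b=h)$ entries into $h$ and $l+\mathbf 1(a=h)$ exits. Since $E\{G_jg(G_j)\}=jE\,g(G_{j+1})$, their mean time in $h$ is $y(l+d)W_{l,d+1}/W_{l,d}$. Expected host counts and occupancy times are obtained by differentiating (S1) in the entries of $\widetilde Q$.

Three facts hold uniformly on compact parameter sets, including $\alpha=0$ and $y=0$.

1. The generating function is entire, so the series may be differentiated termwise. For $l\ge1$, $F_l$ and its derivatives in $\widetilde Q$ vanish at $\tau=0$. They are therefore Lipschitz on $(-\infty,t_+]$.
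2. Since $t\ge t_-$, Taylor expansions of $F_l(t-\tau)$ at $\tau=0$ satisfy the usual remainder bounds for all $\tau\ge0$.
3. $W_{0,d}$ is bounded below if $\bar b$ is reachable from $\bar a$. This covers every possible record except $(h,h)$ for a one-way pathway, where only the first term of (S1) is present.

For a host record, the expected number of passages through $h$ is $\alpha f_1$ and the expected time in $h$ is $\alpha yf_2$, where

$$f_j=\frac1{P_{ab}(t)}\sum_{l\ge1}l\alpha^{l-1}W_{l,j-1},\qquad j=1,2.$$

The time in $h$ is at most $t_+l$, so

$$yf_2\le t_+f_1.\tag{S2}$$

Define

$$\phi_j(y)=\frac1T\,E\,\mathbb P_0\int_0^{(t-yG_j)_+}p_{ar}(\tau)\,d\tau .$$

At $\delta=0$, summation over $b$ gives $\mathbb P_0f_j=T\phi_j(y)$. No endpoint is lost in this sum, because $s$ is reachable from $r$ in the host. For $y>0$ we have $0<\phi_2<\phi_1<1$, and $\phi_1$ is decreasing. Taylor expansion gives

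$$\phi_1=1-cy+c'y^2+O(y^3),\qquad\phi_2=1-2cy+3c'y^2+O(y^3).\tag{S3}$$

#### S1.2 Sampling error

On host records, $f_1$, $f_2$ and the expected host statistics are bounded and Lipschitz in the parameter on compact sets. Their sampling error is therefore uniformly $O_p(n^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Their expectations differ from the $\mathbb P_0$-values by $O(\epsilon)$.

By (A4), we can choose $\eta\le\epsilon^{1/2}$ with $\eta/(n^{-1/2}+\epsilon)\to\infty$. For Theorem 3 we also take $\eta=o(\epsilon^{2/3})$. Chebyshev's inequality gives $\epsilon^{-1}\mathbb P_n\{g\mathbf 1(d>0)\}\to\mathbb P_1g$ in probability for bounded $g$. In particular, the empirical versions $\nu_n,B_n$ converge to $\nu,B$.

We work on events of probability tending to one on which the host errors are at most $\eta$ and the finitely many rare averages used below converge. Rare records then contribute $O(\epsilon)$ to the host statistics. Denote their contributions to $\widehat N_{rh},\widehat N_{hs},\widehat T_h$ by $\epsilon U_{\rm in},\epsilon U_{\rm out},\epsilon V$.

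#### S1.3 The update

The following adjustment removes the first-order effect of the host parameters:

$$\tilde\alpha=\alpha\exp(-w^\top I^{-1}I_c\,\xi/T)=\alpha\{1+O(\delta)\},\qquad z=\tilde\alpha/y .$$

**Lemma 1 (One EM step).** There are $\rho<1$ and $C_0$ such that, for small $\delta$ and $y\le\bar y$,

$$\|\xi^+\|\le\rho\|\xi\|+C_0(\alpha+\eta),\tag{S4}$$

$$\frac{\tilde\alpha^+}{\tilde\alpha}=\{1-\kappa\alpha+O(\delta^2+\delta y+\eta)\}\Big(\phi_1+\frac{\epsilon U_{\rm in}}{\alpha Z}\Big),\tag{S5}$$

$$\frac{y^+}{y}=\{1+O(\delta y+\eta)\}\,\frac{\phi_2+\epsilon V/(\alpha yZ)}{\phi_1+\epsilon U_{\rm out}/(\alpha Z)},\tag{S6}$$

where $Z=T+O(\delta)$. The null iteration satisfies the same relations with $\epsilon=\eta=0$.

*Proof.* Let $Z$ be the common value of $\mathbb P_0f_1$ and $\mathbb P_0f_2$ at $(\theta,\alpha,0)$. By Facts 1 and 3, the $(\theta,\alpha)$-gradient of $f_j$ is Lipschitz in $y$. Hence

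$$\mathbb P_0f_j=Z+T(\phi_j-1)+O(\delta y)=Z\{\phi_j+O(\delta y)\}.$$

Substitution in (1) gives (S6).

On host records, only the terms with $l\ge1$ depend on $y$. The expected host statistics therefore differ from those of the shortcut model by $O(\alpha y)$. The mean score of that model is $-(I\xi+w\alpha)+O(\delta^2)$ for $\theta$, and $-(w^\top\xi+I_\alpha\alpha)+O(\delta^2)$ for $\alpha$. By Fisher's identity, the latter equals $Z$ minus the expected occupancy of $r$. Thus

$$Z/\widehat T_r=1-(w^\top\xi+I_\alpha\alpha)/T+O(\delta^2+\alpha y+\eta).$$

The host M-step objective is concave. Its gradient at $\theta$ is the observed score, and its Hessian there is $-I_c+O(\delta+\eta)$. Therefore

$$\xi^+=\xi-I_c^{-1}(I\xi+w\alpha)+O(\delta^2+\alpha y+\eta).$$

Since $0\prec I\preceq I_c$, this implies (S4). In $\tilde\alpha^+/\tilde\alpha$, the terms in $w^\top\xi$ from the last two displays cancel. The remaining linear term is $-J\alpha/T$, which proves (S5). ∎

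Put $M=2C_0/(1-\rho)$. For a sufficiently small constant $y_\circ$, define

$$\mathcal R=\{y\le y_\circ,\ z\le1,\ \|\xi\|\le M(\alpha+\eta)\}.$$

In $\mathcal R$, (S5) gives $\alpha^+\ge\frac12(1+\rho)\alpha$. By (S4), every step from $\mathcal R$ then preserves $\|\xi\|\le M(\alpha+\eta)$. To keep the iteration in $\mathcal R$, we need only control $y$ and $z$. The error terms in (S5) and (S6) are $O(\alpha y+\eta)$ there.

### S2 The Null Iteration

Let $L_0=\mathbb P_0\log P_{ab}(t)$. The null map extends continuously to $\alpha=0$ and $y=0$, where it updates $(\theta,\alpha)$ as EM does in the shortcut model. It increases $L_0$, and its M-step has a unique maximizer.

We use the standard consequence (Wu, 1983). At a limit point of a relatively compact orbit, a step gains nothing. Hence the derivatives of $L_0$ vanish in $\theta$, in $\alpha$ if $\alpha>0$, and in $y$ if $\alpha y>0$.

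By (S2), $y_k\le t_+$ for $k\ge1$. By (S3), (S6) and $\phi_2<\phi_1$,

$$y^+\le y(1-c_1y)\qquad\text{for small }\delta\text{ and }y\le\bar y.\tag{S7}$$

**Proof of Proposition 1.** The function $L_0$ attains its maximum at $\delta=0$. Any other maximizer must put no mass on $h$, so it has $\alpha y=0$. By (A3), there is no such maximizer with $\delta$ small and positive.

Lemma 1 gives $\delta^+\le C\delta$. For small $\delta_0$, the supremum of $L_0$ on $\{\delta_0\le\delta\le C\delta_0,\ 0\le y\le\bar y\}$ is strictly below its maximum. An orbit starting with sufficiently small $\delta$ cannot enter this shell, so it stays in $\{\delta<\delta_0\}$. By (S7), $y_k\to0$.

Every limit point thus satisfies $\xi^\top\nabla_\theta L_0+\alpha\,\partial_\alpha L_0=0$ in the shortcut model. By (A3), the left side is at most $-c_1\delta^2$. Hence $\delta=0$. ∎

**Lemma 2 (Approach to the boundary).** Along a null orbit started in $\mathcal B$,

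$$y_k\to0,\qquad z_k\to0,\qquad z_k/y_k\to\infty,\qquad\limsup_k\|\xi_k\|/\alpha_k\le M/2 .$$

*Proof.* Equation (S7) gives $y_k\to0$. Then (S6) gives $\Delta(1/y)\to c$, so $y_k\sim1/(ck)$. Also $\alpha_{k+1}/\alpha_k\to1$, and (S4) yields the last assertion. Now (S5) and (S6) give

$$\Delta\log z=-\kappa zy\{1+o(1)\}+O(y^2).$$

Since $\sum y_k^2<\infty$, the sequence $z_k$ converges. Since $\sum y_k=\infty$, its limit is zero. Finally, $\Delta\log(z/y)=cy\{1+o(1)\}$, whose sum diverges. ∎

For each fixed $k_0$, the sample iterates up to $k_0$ converge in probability to the null iterates. By taking $k_0$ large, we may therefore begin the next two proofs in $\mathcal R$, with $y_{k_0}$, $z_{k_0}$ and $y_{k_0}/z_{k_0}$ as small as we wish. All three have positive limits as $\epsilon\to0$.

### S3 Proof of Theorem 2

For a one-way pathway, a record $(h,h)$ contributes its entire length to $\widehat T_h$. By (S1), $U_{\rm in},U_{\rm out}=O(1)$ and $V=B_n+O(y)$. Define

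$$u=\frac{\epsilon B_n}{m\tilde\alpha y^2},\qquad\text{so that}\qquad uzy^3=\epsilon B_n/m.\tag{S8}$$

In $\mathcal R\cap\{u\le2\}$ we have $\epsilon/\alpha=O(y^2)$ and $\eta\le\epsilon^{1/2}=O(y^{3/2})$. Lemma 1 becomes

$$\Delta\log y=-cy(1-u)+O(y^{3/2}),\tag{S9}$$

$$\Delta\log z=-y(cu+\kappa z)+O(y^{3/2}),\tag{S10}$$

$$\Delta\log u=y\{c(3-2u)+\kappa z\}+O(y^{3/2}).\tag{S11}$$

Adding (S9) and (S10) shows that $\tilde\alpha$ decreases. Fix $u_\circ\in(0,1/8)$ and put $\vartheta=u_\circ+y_{k_0}^{1/2}$. Note that $u_{k_0}\to0$.

**Initial drift.** Let $k_1$ be the first index after $k_0$ with $u\ge u_\circ$. Before $k_1$, (S9) gives $c/2\le\Delta(1/y)\le2c$. Thus $\sum y^{3/2}=O(y_{k_0}^{1/2})$, and (S10) keeps $z\le2z_{k_0}$. The iteration stays in $\mathcal R$.

By (S11), $\Delta u\ge2cuy$. It follows that $k_1$ is finite and $\sum uy=O(u_\circ)$, where sums run over $k_0\le k<k_1$. Equation (S10) can now be written

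$$1/z_{k+1}=(1/z_k+\kappa y_k)e^{\lambda_k},\qquad\sum|\lambda_k|=O(\vartheta).$$

By (S9), $c\sum y_k=\log(y_{k_0}/y_{k_1})+O(\vartheta)$. Hence

$$\frac1{z_{k_1}}=e^{O(\vartheta)}\left\{\frac1{z_{k_0}}+\frac\kappa c\log\frac{y_{k_0}}{y_{k_1}}+O(\vartheta)\right\}.\tag{S12}$$

For fixed $k_0$ and $u_\circ$, (S8) gives $z_{k_1}y_{k_1}^3\asymp\epsilon$. Together with (S12) and $z\le1$, this implies $\log(1/y_{k_1})\sim\frac13\log(1/\epsilon)$. Put $v=1/(\Lambda_\epsilon y)$. Substituting (S12) in (S8), and using $c/\kappa=m/J$, yields

$$z_{k_1}\to0,\qquad u_{k_1}\to u_\circ,\qquad v_{k_1}^3/u_{k_1}=e^{O(\vartheta)+o(1)}.\tag{S13}$$

**Excursion.** While $(v,u)$ stays in a compact subset of $(0,\infty)\times(0,2)$, we have $y=o(1)$, and (S10) keeps $z=o(1)$. Equations (S9) and (S11) then form an Euler scheme, with step $c/\Lambda_\epsilon$ and local error $o(1/\Lambda_\epsilon)$, for

$$\dot v=1-u,\qquad\dot u=u(3-2u)/v .$$

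By the discrete Gronwall inequality, the iterates follow its solutions uniformly up to the first index $k_2$ with $u\ge3/2-u_\circ$. Separation of variables gives

$$v=C_1u^{1/3}(1-2u/3)^{1/6},$$

where $C_1=e^{O(\vartheta)+o(1)}$ by (S13). The maximum of $v$ is $3^{-1/6}C_1$, attained at $u=1$. Integrating $du/\dot u$ gives

$$\frac{c(k_2-k_1)}{\Lambda_\epsilon}=\frac{C_1}3\int_{u_\circ}^{3/2-u_\circ}u^{-2/3}(1-2u/3)^{-5/6}\,du+o(1).\tag{S14}$$

**Return.** After $k_2$, and as long as $y\le y_\circ$, the variable $u$ stays in $[5/4,7/4]$. Indeed, $z=o(1)$ continues to decrease by (S10). By (S11), $u$ rises when it is below $11/8$, falls when it is above $13/8$, and moves by $O(y_\circ)$ per step.

By (S9), $1/y$ now decreases by at least $c/8$ per step. At the first index $k_3>k_2$ with $y>y_\circ$, (S8) gives

$$y_\circ<y\le2y_\circ,\qquad A_0^{-1}\le\alpha/\epsilon\le A_0,\qquad\|\xi\|=O(\eta),\tag{S15}$$

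where $A_0$ depends only on the model and design.

Up to $k_2$, the ratio $\alpha_k/\epsilon$ tends to infinity uniformly, because $\tilde\alpha$ decreases after $k_0$ and $\tilde\alpha_{k_2}\asymp\epsilon\Lambda_\epsilon^2$. Thus $k_2\le K_A\le k_3$. The bounds on $\Delta(1/y)$ give

$$k_1-k_0=O(u_\circ^{1/3}\Lambda_\epsilon),\qquad k_3-k_2=O(u_\circ^{1/6}\Lambda_\epsilon),$$

and $1/y$ is monotone in both of these phases. Let $\epsilon\to0$, and then let $u_\circ\to0$ and $k_0\to\infty$. The right side of (S14) tends to $C_*$, and both assertions follow. ∎

### S4 Proof of Theorem 3

Put

$$\epsilon'=\frac{\epsilon\nu_n}m,\qquad\sigma=\frac{\epsilon'}{\tilde\alpha y},\qquad\zeta=\frac zy=\frac{\tilde\alpha}{y^2},\qquad\zeta^\dagger=\frac{c\Gamma}\kappa .$$

We work in $\mathcal R'=\mathcal R\cap\{\sigma\le2,\ \zeta\ge\zeta^\dagger/4\}$. There $y^2=O(\alpha)$. Also $\tilde\alpha^3=\zeta(\epsilon'/\sigma)^2\ge c_1\epsilon^2$, so $\eta=o(\alpha)$.

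**Second-order update.** For a record $(h,h)$, Fact 3 shows that the first term of (S1) has posterior weight

$$O\{e^{-t_-/y}/(\alpha y)\}=O(y^3).\tag{S16}$$

For every rare record, the terms with $l\ge1$ contribute $O(\alpha)$ in relative terms. Fact 2 gives

$$W_{0,d+1}/W_{0,d}=1-y\,p'_{\bar a\bar b}(t)/p_{\bar a\bar b}(t)+O(\delta y+y^2).$$

Consequently, up to errors $O(\delta+y^2)$,

$$U_{\rm in}=\nu_n,\qquad U_{\rm out}=\nu_n\chi_n,\qquad V/y=\nu_n(1+\chi_n-\gamma_ny).$$

Here $\chi_n=\mathbb P_n\mathbf 1(a=h)/(\epsilon\nu_n)$ is bounded, and

$$\gamma_n=\frac{\mathbb P_n\{d\,p'_{\bar a\bar b}/p_{\bar a\bar b}\}}{\epsilon\nu_n}\longrightarrow\Gamma+\frac{m'}m .$$

Since $\epsilon\nu_n/(\alpha Z)=c\sigma y\{1+O(\delta)\}$, Lemma 1 and (S3) give, up to errors $O(\alpha y+y^3+\eta)$,

$$\begin{aligned}
\frac{z^+}z&=(1-\kappa\alpha)\,\frac{(\phi_1+c\sigma y)(\phi_1+c\sigma\chi_ny)}{\phi_2+c\sigma y(1+\chi_n-\gamma_ny)}\\
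&=1-\kappa\alpha+y^2\{c^2(1-\sigma)(1-\sigma\chi_n)+c\sigma\gamma_n-c'\}.
\end{aligned}$$

The terms of order $y$ have cancelled. At $\sigma=1$, the expression in braces tends to $c\Gamma$. Hence

$$\Delta\log z=-\kappa\tilde\alpha\left\{1-\frac{\zeta^\dagger}\zeta+O\Big(\frac{|1-\sigma|}\zeta+y\Big)+o(1)\right\}.\tag{S17}$$

In particular, $\Delta\log z=O(zy)$. Equation (S6) and the identity $\sigma zy^2=\epsilon'$ then give

$$\begin{aligned}
\Delta\log y&=-cy\{1-\sigma+O(z)\},\\
\Delta\log\zeta&=cy\{1-\sigma+O(z)\},\\
\Delta\log\sigma&=2cy\{1-\sigma+O(z)\}.
\end{aligned}\tag{S18}$$

**Approach.** Fix a small $\vartheta>0$. Choose $k_0$ so that $y_{k_0}$ and $z_{k_0}$ are sufficiently small relative to $\vartheta$, and $\zeta_{k_0}$ is sufficiently large. Note that $\sigma_{k_0}\to0$.

While $\sigma<1-\vartheta$, induction using (S17) and (S18) shows that $y$ and $z$ decrease and that $\zeta$ and $\sigma$ increase. The iteration stays in $\mathcal R'$. Since $y^2=\epsilon'/(\sigma z)\ge\epsilon'$, the increments of $\log\sigma$ are bounded below for the given dataset. After finitely many steps, therefore, $\sigma\in[1-\vartheta,1]$.

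**Trapping.** Put $z^\dagger=\{\epsilon'(\zeta^\dagger)^2\}^{1/3}$, so that

$$\zeta/\zeta^\dagger=\sigma^{1/2}(z/z^\dagger)^{3/2}.$$

Because $\zeta$ is large, the iterate now belongs to

$$\mathcal Q=\{|\sigma-1|\le2\vartheta,\ z^\dagger/2\le z\le z_{k_0}\}.$$

On $\mathcal Q$ we have $\zeta\ge\zeta^\dagger/4$ and $y=O(\epsilon^{1/3})$. Thus (S17) and (S18) apply, and all logarithmic increments are $o(1)$.

By (S18), $\sigma$ moves toward 1 whenever $|\sigma-1|\ge\vartheta$. The expression in braces in (S17) is

$$1-(z^\dagger/z)^{3/2}+O(\vartheta)+o(1).$$

Hence $z$ moves toward $z^\dagger$ whenever $|z/z^\dagger-1|\ge C\vartheta$, by an amount bounded below for the given dataset. The iteration therefore never leaves $\mathcal Q$, and $|z/z^\dagger-1|\le2C\vartheta$ from some index onward.

From that index, $y=\{\epsilon'/(\sigma z)\}^{1/2}$ and $\tilde\alpha=zy$ are within factors $1+O(\vartheta)+o(1)$ of $y^\dagger$ and $\alpha^\dagger$. Moreover, $\|\xi\|\le M(\alpha+\eta)=o(1)$. Since $\vartheta$ is arbitrary, the first assertion follows.

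By (S1), the true posterior probability of staying in $h$ is $1-O(\epsilon)$. Its fitted value is bounded by (S16). ∎

### S5 Local Rate and Bounded Exit Intensity

**Proof of Theorem 1.** Use the coordinates $(\theta,\log\alpha,\log y)$. Let $\mathcal I$ and $\mathcal I_c$ be the observed-data and complete-data Fisher information at the truth. The Jacobian is $\mathrm{Id}-\mathcal I_c^{-1}\mathcal I$, with $0\preceq\mathcal I\preceq\mathcal I_c$ (Dempster et al., 1977). It suffices to prove $\mathcal I_c\preceq C\mathcal I$.

Let $g=(g_0,g_1,g_2)$ satisfy $g^\top\mathcal Ig\le1$. We read the score in direction $g$ from (S1) for three kinds of record.

- On host records, it is the host score in direction $g_0$, plus $O(\epsilon|g|)$. Since $I\succ0$, we obtain $|g_0|\le C(1+\epsilon|g|)$.
- Records $(h,h)$ have mass of order $\epsilon$ and score $g_2t/y^*+O(\epsilon|g|)$. Thus $|g_2|\le C(\epsilon^{-1/2}+\epsilon|g|)$.
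- Records $(a,h)$ with $a\ne h$ have mass of order $\epsilon$ and score $g_1+O(|g_0|+|g_2|+\epsilon|g|)$. Thus $|g_1|\le C(\epsilon^{-1/2}+\epsilon|g|)$.

For small $\epsilon$, these inequalities give $|g|\le C\epsilon^{-1/2}$ and $|g_0|\le C$. Each rare transition has expected count $O(\epsilon)$, so

$$g^\top\mathcal I_cg\le C(|g_0|^2+\epsilon|g|^2)\le C .\qquad∎$$

**Proof of Theorem 4.** Constants may now depend on $y_-$. For $y\in[y_-,\bar y]$ and small $\delta$, the quantities $U_{\rm in},U_{\rm out},V$ are bounded. While $\alpha>A\epsilon$, (S2) shows that the unconstrained update of $y$ is at most $t_++C/A\le\bar y$. By (S5),

$$\tilde\alpha^+/\tilde\alpha\le\phi_1(y_-)+O(\delta+\eta+1/A)\le\tfrac12\{1+\phi_1(y_-)\}<1$$

for large $A$ and small $\delta$. By (S4), $\delta$ stays small if it starts sufficiently small. Thus $\tilde\alpha$ decreases geometrically until $K_A$. ∎

### S6 Competing-Pathway Networks

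#### S6.1 Proof of Corollary 1

**Every start lies in $\mathcal B$.** Along a null orbit, ascent keeps $P_{11},P_{12},P_{22},P_{24}$ bounded away from zero. Hence $\theta_k$ and $\alpha_k$ are bounded, and $y_k$ is bounded by (S2).

No limit point has $\alpha y>0$. Among the terms of $L_0$, only $\log P_{14}$ depends on $y$, and its derivative is then strictly negative.

If $\alpha y=0$, put $q_1=q_{12}+\alpha$. Then $L_0$ is a positive combination of three expected binomial log-likelihoods. Their success probabilities are

$$e^{-q_1t},\qquad e^{-q_{24}t},\qquad\pi=\frac{P_{12}}{1-P_{11}}=\frac{q_{12}}{q_1}\,E\{e^{-q_{24}(t-\tau)}\mid\tau\le t\},$$

where $\tau$ is exponential with rate $q_1$. Each term is maximized at its value under $(\theta^*,0)$. The conditional expectation has negative partial derivatives in $q_1$ and $q_{24}$.

Suppose a limit point has $\alpha>0$. Stationarity in $q_{12}/q_1$ gives $\pi=\pi^*$. The other two equations then give $q_1=q_{12}^*$ and $q_{24}=q_{24}^*$. These force $q_{12}/q_1=1$, a contradiction.

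Thus $\alpha=0$. If $\pi>\pi^*$, the third term has positive derivatives in both rates. Stationarity then requires both rates to exceed their true values, which gives $\pi<\pi^*$. The reverse inequality is excluded in the same way. Therefore $\pi=\pi^*$ and $\theta=\theta^*$.

**Boundedly many further steps suffice.** Put $\omega=\alpha/\epsilon$. By Section S1, the EM map in the coordinates $(\theta,\omega,y)$ converges in probability, locally uniformly, to a continuous map $\Phi$ that preserves $\theta=\theta^*$.

Let $n_{13},n_{33},n_{34}$ be the $\mathbb P_1$-masses of the three kinds of rare record, and put $D(y)=T\{1-\phi_1(y)\}$. At $\theta^*$, subtract from the population log-likelihood its value at the truth and divide by $\epsilon$. By (S1), the result converges with its gradient, up to an additive constant, to

$$H(\omega,y)=n_{13}\log\{\omega D(y)\}-\omega D(y)-n_{33}t/y+n_{34}\log(1-e^{-t/y}).$$

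Here $n_{13}=D(y^*)$ and $n_{33}/(n_{33}+n_{34})=e^{-t/y^*}$. In the coordinates $(\omega D(y),y)$, the function $H$ separates into a Poisson and a binomial log-likelihood. It therefore has compact superlevel sets and the single stationary point $(1,y^*)$.

The M-step for $(\alpha,y)$ is separate from that for $\theta$, so the EM ascent inequality holds with $\theta$ fixed at $\theta^*$. Divide it by $\epsilon$ and pass to the limit. This shows that $H\circ\Phi-H$ is at least the limiting M-step gain, which is positive except at fixed points. By Fisher's identity, fixed points are stationary for $H$.

By compactness, the iterates of $\Phi$ converge to $(1,y^*)$ uniformly on compact sets. From (S15), the sample iteration therefore enters $\mathcal U$ within a bounded number of steps after $k_3$. It cannot enter before $k_2$, because $\mathcal U$ is bounded. This proves the first assertion.

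For the constrained algorithm, at time $K_A$ we have $c_1\le\omega\le A$, since $\widehat N_{13}\ge\epsilon\nu_n$. Also $K_A\to\infty$, so (S4) and the geometric decay of $\alpha$ give $\xi=o(1)$. The same argument now applies. The constraint creates no further fixed point, because $\partial_yH>0$ wherever $\partial_\omega H=0$ and $y<y^*$. ∎

#### S6.2 Proof of Corollary 2

For small $\mu$, the eigenvalues of $tQ$ differ by less than $2\pi$ in modulus. The argument of Section 5 then gives (A3).

Let $\lambda$ bound the host exit rates. By uniformization, $e^{\lambda t}p_{ab}(t)$ is a power series with nonnegative coefficients. It has no constant term when $a\ne b$. Hence

$$p'_{ab}/p_{ab}\ge-\lambda,\qquad p'_{sr}/p_{sr}\ge1/t-\lambda .$$

Since subjects start in $r$, the ratio $m'/m$ stays bounded as $\mu\to0$. The total mass of $\mathbb P_1$, the constant $\nu$ and the $\mathbb P_1$-mass of records $(h,h)$ are all of order $\mu$. Equation (3) gives $\Gamma\ge c_1/\mu-C$, which is positive for small $\mu$. ∎

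## References

Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45, 77–120.

Bladt, M. and Sørensen, M. (2005). Statistical inference for discretely observed Markov jump processes. *Journal of the Royal Statistical Society, Series B*, 67, 395–410.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39, 1–38.

dos Reis, G. and Smith, G. (2018). Robust and consistent estimation of generators in credit risk. *Quantitative Finance*, 18, 983–1001.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I., and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. *Annals of Statistics*, 48, 3161–3182.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, 29.

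Kalbfleisch, J. D. and Lawless, J. F. (1985). The analysis of panel data under a Markov assumption. *Journal of the American Statistical Association*, 80, 863–871.

Naim, I. and Gildea, D. (2012). Convergence of the EM algorithm for Gaussian mixtures with unbalanced mixing coefficients. *Proceedings of the 29th International Conference on Machine Learning*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Annals of Statistics*, 11, 95–103.

Zhu, Y. (2026). Deterministic uniformization for estimation and latent trajectory inference in interval-censored multistate transition models. arXiv:2611.04212.
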